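# A Batch View of OPD: Minimax Rollout Rounds from the Teacher–Student Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many rollout batches on-policy distillation (OPD) needs when the teacher only scores the student's responses. Let $L$ be a high-probability bound on the log-likelihood ratio of the teacher to the initial student. Assume a finite class $\Pi$ containing the teacher, bounded per-token log-ratios, sub-Gaussian score noise, and $L$ between a constant and $\frac16\log|\Pi|$. For every batch size $n$, we determine the worst-case number of batches needed for squared Hellinger error $\epsilon$, within a factor $O(\log L)$. With $m=n\epsilon/\log|\Pi|$, this number is $(1+o(1))L/\log m$ whenever $\log L\ll\log m\ll L$. Moreover, $O(L)$ batches attain the optimal total number of rollouts up to a factor $O(\log L)$. The constants depend on the noise and, exponentially, on the per-token bound. They do not depend on response length, vocabulary size or eluder dimension. With exact full-vocabulary feedback, realizability and boundedness can be dropped at the cost of a constant approximation factor. Finally, for each finite class with token probabilities bounded below, we characterize the batch count up to logarithms by sequential fat-shattering, under Gaussian noise, worst-case environments and sufficiently large batches. All guarantees are statistical.

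## 1 Introduction

On-policy distillation alternates between generating responses with a student and fitting the student to a teacher's token-level scores. Each alternation is a synchronization point between generation, scoring and training. More hardware can enlarge a batch, but the batches must run in sequence.

Recent experiments suggest that few batches are needed. Li et al. (2026) introduce Least Square Policy Distillation (LSPD) and report that its replay variant saturates after about ten batches. Hu et al. (2026) find that most of the benefit of refreshing rollouts appears between one and ten rounds. Zhao et al. (2026) often do well with rollouts from the initial student alone.

The theory of LSPD does not address this regime. Its regret bound assumes an update after every rollout and scales with an eluder complexity. Li et al. also argue that supervised fine-tuning helps by giving the initial student coverage of the teacher, but their bound does not say how many batches this saves.

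We determine the worst-case tradeoff between the number of batches, their size and the initial gap. A batch that is $m$ times larger than the usual statistical sample size closes about $\log m$ nats of the gap, once $m$ is large. Our contributions are as follows.

- **A minimax law for rollout batches.** For finite realizable classes with bounded token rewards and sub-Gaussian noise, and for $L\le\frac16\log|\Pi|$, we prove upper and lower bounds that agree within $O(\log L)$ at every batch size. For large batches they agree in the leading constant (Theorems 1 and 2).
- **A rollout rule that attains it.** The student follows its least-squares fit while the buffer covers the prefix, and then hands generation back to the initial student. With exact full-vocabulary feedback, a variant also handles teachers outside the class (Theorem 3). Pointwise optimism can need nearly linearly many batches in the response length even when the gap is zero (Proposition 5).
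- **A characterization for each class.** For a fixed finite class with probabilities bounded below, Gaussian noise, worst-case environments and large enough batches, sequential fat-shattering determines the batch count up to logarithms (Theorem 4).

## 2 Related Works

Our results connect the statistical theory of distillation with importance sampling and with RL under limited adaptivity.

**Theory of Distillation.** If the teacher generates the data, one batch of $O(\log|\Pi|/\epsilon)$ responses suffices (Foster et al., 2024). For a teacher that scores student rollouts, Li et al. (2026) and Di et al. (2026) give guarantees based on eluder-type complexities. Wang et al. (2026) remove that dependence for KL-regularized contextual bandits. Liu et al. (2026) prove minimax reverse-KL rates under full-vocabulary feedback, together with a constant-factor Hellinger guarantee under misspecification. Their online learner changes its policy after each episode.

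**Coverage and Importance Sampling.** Chatterjee and Diaconis (2018) show that importance sampling needs about $e^{L}$ samples when the log-likelihood ratio concentrates at $L$. Our law is a learning analogue with $K$ adaptive rounds, where the factor becomes $e^{L/K}$. Crossing a large gap in stages is the idea behind multilevel splitting (Kahn and Harris, 1951). We measure the gap by the coverage profile of Chen et al. (2025). Foster et al. (2025) replace sequence-level by token-level coverage in the running time of exploration with linear softmax models.

**RL with Few Deployments.** Forward training (Ross and Bagnell, 2010) spends one round per time step. Huang et al. (2022) and Qiao et al. (2022) prove deployment lower bounds that are nearly linear in the horizon for linear and tabular MDPs. Our lower bounds use a soft version of the familiar combination lock. Our rollout rule follows the principle of traveling through a known region and exploring at its edge (Kearns and Singh, 2002). The main new step is to show that estimation errors need not accumulate over the stages.

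## 3 Preliminaries

**Episodes.** The vocabulary $\mathcal Y$ is finite. At step $t\le T$, an unknown environment produces a state $x_t$ from the past. The policy then draws $y_t\sim\pi(\cdot|h_t)$, where $h_t=(x_{\le t},y_{<t})$. In *text generation*, $x_1$ is a random query and $x_{t+1}=(x_t,y_t)$. General environments also cover tool outputs. All policies have full support.

Write $P^\pi$ for the law of an episode, and set
$$\pi[t]=\prod_{u\le t}\pi(y_u|h_u),\qquad \pi[0]=1.$$
The likelihood ratio of $P^\pi$ to $P^{\pi'}$ on the first $t$ steps is $\pi[t]/\pi'[t]$. We write $P^*$ and $\mathbb E^*$ for the teacher $\pi^*$. Error is measured by the squared Hellinger distance
$$\mathsf H(\pi)=1-\mathbb E^*\sqrt{\pi[T]/\pi^*[T]}\ \ge\ \tfrac12\mathrm{TV}(P^\pi,P^*)^2.$$

**Batched Distillation.** The learner knows a finite class $\Pi$ and an initial student $\pi^{\rm ref}$. In each of $K$ rounds it chooses any policy and draws $n$ independent episodes. It then receives a score $\ell_t=\log\pi^*(y_t|h_t)+\xi_t$ for each sampled token. Under *exact full-vocabulary feedback* it instead receives $\pi^*(\cdot|h_t)$. After round $K$ it outputs a policy.

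**The Gap.** The cumulative teacher-induced reward and its tail are
$$\Lambda_t=\log\frac{\pi^*[t]}{\pi^{\rm ref}[t]},\qquad \mathrm{Cov}(L)=P^*(\Lambda_T>L).$$
The mean of $\Lambda_T$ is the forward divergence $D_{\rm KL}(P^*\|P^{\pi^{\rm ref}})$. When $\Lambda_T$ concentrates, $\mathrm{Cov}(L)$ becomes small just above this divergence.

## 4 Methodology and Analysis

### 4.1 Least Squares with Hand-Back

A fitted student is reliable on prefixes that the buffer covers. Beyond them, it may move away from the teacher much faster than $\pi^{\rm ref}$ would. We therefore follow the fit only until its prefix probability exceeds the buffer's by a factor $e^\lambda$.

> **Algorithm 1: Least Square Distillation with Hand-Back**
>
> **Input:** $K$, $n$, a gap level $L$, and $\lambda\ge\log8$.
>
> Set $\eta=1/(4+4\sigma^2)$, where $\sigma$ is the noise level. Set $K_0=\lceil(L+2)/\lambda\rceil$ and $\mu_1=\pi^{\rm ref}$.
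>
> For $k=1,\dots,K$:
> 1. Add $n$ scored rollouts of $\mu_k$ to the buffer.
> 2. Draw $\hat\pi_k\in\Pi$ from $p_k(\pi)\propto\exp\big(-\eta\sum_{\rm buffer}\sum_t(\log\pi(y_t|h_t)-\ell_t)^2\big)$.
> 3. Along any episode, define
> $$W_k[t]=\sum_{j=1}^k\frac{\mu_j[t]}{k-j+1},\qquad \tau_k=\min\{t\le T:\hat\pi_k[t]>e^\lambda W_k[t]\},$$
> with $\min\emptyset=\infty$.
> 4. Let $\mu_{k+1}$ draw token $t$ from $\hat\pi_k$ if $t\le\tau_k$, and from $\pi^{\rm ref}$ otherwise.
>
> **Output:** $\hat\pi=\hat\pi_k$, with $k$ uniform on $\{K_0,\dots,K\}$.

Since $W_k[0]\ge1$, we have $\tau_k\ge1$. The event $t\le\tau_k$ is known before token $t$ is drawn. Checking it requires the earlier students but no teacher call.

### 4.2 The Role of the Weights

Consider one teacher response. Each accurate fit moves the hand-back point forward by about $\lambda$ nats of reward. A union bound over rounds would require every fit to be accurate on this response, which wastes a factor $K$ in rollouts.

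The weights $1/(k-j+1)$ avoid this loss. Their sum is only logarithmic, yet any prefix covered in half of a recent window of rounds has constant weight. As a result, each inaccurate fit costs the response at most six rounds (Lemma A.1).

## 5 Theoretical Analysis

We use batch versions of the assumptions of Li et al. (2026). All proofs are in Appendix A.

**Assumption 1.** The teacher belongs to $\Pi$, and $|\log(\pi(y|h)/\pi^{\rm ref}(y|h))|\le B$ for all $\pi\in\Pi$, $h$ and $y$.

**Assumption 2.** Given the past, the episodes of the current batch and the earlier scores, each noise term satisfies $\mathbb E e^{u\xi}\le e^{\sigma^2u^2/2}$ for all real $u$.

**Theorem 1 (Upper bound).** Under Assumptions 1 and 2, for every environment, every $L\ge0$ and every $K\ge K_0$, Algorithm 1 satisfies
$$\mathbb E\,\mathsf H(\hat\pi)\le4\,\mathrm{Cov}(L)+\frac{A\,e^{\lambda}\log|\Pi|\,\log(eK)}{n\,(K-K_0+1)},\qquad A=7000(1+\sigma^2)e^{8B}.$$
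If step 2 instead minimizes the squared loss, the bound holds with $K$ in place of $\log(eK)$.

Now fix $B\ge\log2$ and $\sigma\ge0$. Let $K^*=K^*(n,\epsilon,L,d)$ be the least number of batches with which some learner guarantees $\mathbb E\,\mathsf H(\hat\pi)\le\epsilon$ on all instances that satisfy Assumptions 1 and 2, $\log|\Pi|\le d$ and $\mathrm{Cov}(L)\le\epsilon/8$. The output need not belong to $\Pi$.

**Theorem 2 (Minimax law).** There are constants $c,C,L_0>0$, depending only on $B$ and $\sigma$, with the following property. Let $0<\epsilon\le1/4$, $L_0\le L\le d/6$ and $m=n\epsilon/d$.

(a) For every batch size,
$$c\,\max\Big\{\frac1m,\ \frac{L}{\log(m+L)}\Big\}\ \le\ K^*\ \le\ C\Big(1+\frac{L}{\log(1+mL/\log L)}\Big).$$

(b) For every $\gamma\in(0,1)$ there are $C_\gamma$ and $L_\gamma$ such that, if $L\ge L_\gamma$ and $m\ge8C\log L$, then
$$\frac{(1-\gamma)L}{\log(1+mL^{C_\gamma})}\ \le\ K^*\ \le\ \Big\lceil\frac{L+2}{\log(m/(C\log L))}\Big\rceil .$$

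The lower bounds hold for text generation with two tokens, $T\le8L$, a known query distribution and exact full-vocabulary feedback.

**Remark 1 (Consequences).** Part (a) determines $K^*$ within a factor $O(\log L)$ always, and within a constant when $m\ge L^{-1/2}$. Every learner needs $\Omega(d/\epsilon)$ rollouts in total, and $O(L)$ batches suffice with $O(d\log L/\epsilon)$ rollouts.

Part (b) gives $K^*=(1+o(1))L/\log m$ when $\log L\ll\log m\ll L$. Equivalently, for $K=o(L/\log L)$ batches, the smallest sufficient batch size is
$$n=\frac d\epsilon\,\exp\Big((1+o(1))\frac LK\Big).$$
When $\Lambda_T$ concentrates, $L$ is about the forward KL that supervised fine-tuning minimizes. In this regime, halving that divergence halves the worst-case number of OPD batches.

**Remark 2 (Reverse KL).** If $dP/dQ\le V$, then $D_{\rm KL}(P\|Q)\le(2+\log V)\int(\sqrt{dP}-\sqrt{dQ})^2$ (Yang and Barron, 1998). Under Assumption 1, Algorithm 1 therefore has reverse KL at most $4(1+BT)\mathsf H(\hat\pi)$. Reverse KL is always at least $2\mathsf H$. For this error measure, the length $T$ enters the large-batch upper bound only inside the logarithm.

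**Theorem 3 (Teachers outside the class).** Suppose feedback is exact and full-vocabulary. Let $\Pi$ be any finite class and $\pi^*$ any teacher, without Assumption 1. For every $L\ge0$ and $\lambda\ge\log8$, a variant of Algorithm 1 uses $K=2\lceil(L+2)/\lambda\rceil$ batches and returns $\hat\pi\in\Pi$ with
$$\mathbb E\,\mathsf H(\hat\pi)\le4\,\mathrm{Cov}(L)+C\min_{\pi\in\Pi}\mathsf H(\pi)+\frac{C\,e^\lambda\log|\Pi|\,\log(eK)}{n},$$
where $C$ is an absolute constant.

Theorem 2 takes the worst case over classes. We next fix a class whose policies depend only on the current state.

Consider complete binary trees whose nodes are labeled by triples $(x,y,s)$. Such a tree is *$\delta$-shattered* if every root-to-leaf path has a policy $\pi\in\Pi$ with $\pi(y|x)\ge s+\delta/2$ at each right turn and $\pi(y|x)\le s-\delta/2$ at each left turn. The largest such depth is the sequential fat-shattering dimension $\mathrm{sfat}_\delta(\Pi)$ (Rakhlin et al., 2015). Define
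$$D_T(\Pi)=\sup_{\delta>0}\min\{\mathrm{sfat}_\delta(\Pi),\,T\delta^2\}.$$

**Theorem 4 (Each class).** Let $T\ge2$. Let $\Pi$ be a finite class of at least two state-dependent policies, with all token probabilities at least $p>0$. Let the noise be independent $N(0,\sigma^2)$ with $\sigma>0$. Write $K^*_\Pi(n)$ for the least number of batches that guarantees $\mathbb E\,\mathsf H(\hat\pi)\le1/4$ for every teacher in $\Pi$ and every environment. For $n\ge CT\log|\Pi|$,
$$\frac{c\,D_T(\Pi)}{\log^2(nT)}-C\ \le\ K^*_\Pi(n)\ \le\ C\big(1+D_T(\Pi)\big),$$
where $c$ and $C$ depend only on $p$ and $\sigma$.

The lower bound here uses an adversarial environment. We do not claim it for text generation alone.

**Remark 3 (A square-root law).** Take binary logistic policies with states and parameters in the unit ball of $\mathbb R^r$, and restrict the parameters to $T^{-1}\mathbb Z^r$. Averaging the logit margins along a random path of a shattered tree of depth $D$ gives $2\delta D\le\sqrt D$. Also $D\le\log_2|\Pi|\le r\log_2(2T+1)$. Conversely, $j=\min\{r,\lfloor\sqrt T\rfloor\}$ basis vectors are shattered at scale $\Omega(j^{-1/2})$. In the setting of Theorem 4, this class therefore needs $\widetilde\Theta(\min\{r,\sqrt T\})$ batches.

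## 6 Conclusion

For finite realizable classes with bounded token rewards, we determined the worst-case tradeoff between rollout batches and batch size within a factor $O(\log L)$, with a sharp constant for large batches. The governing quantity is the likelihood gap between the teacher and the initial student. Least squares with replay attains the law when its rollouts return to the initial student at the edge of the buffer's coverage.

The algorithms assume exact sampling or optimization over $\Pi$, and we have not tested them on language models. Computationally efficient versions and the remaining logarithmic gap are open.

## References

- S. Ben-David, D. Pál, S. Shalev-Shwartz. Agnostic online learning. COLT, 2009.
- S. Chatterjee, P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.
- F. Chen et al. The coverage principle: How pre-training enables post-training. Preprint, 2025.
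- Q. Di, X. Li, K. Ji, C. Zhang, H. Zhao, Q. Gu. Understanding off- vs on-policy distillation: A tale of distinct training objectives. arXiv:2609.38666, 2026.
- D. Foster, A. Block, D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. NeurIPS, 2024.
- D. Foster, Z. Mhammedi, D. Rohatgi. Is a good foundation necessary for efficient reinforcement learning? COLT, 2025.
- L. Hu et al. Teaching a moving student: Rethinking the curriculum of on-policy distillation. arXiv:2609.25048, 2026.
- J. Huang et al. Towards deployment-efficient reinforcement learning: Lower bound and optimality. ICLR, 2022.
- H. Kahn, T. Harris. Estimation of particle transmission by random sampling. *NBS Applied Mathematics Series*, 1951.
- M. Kearns, S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.
- S. Li, Y. Yang, T. Yu, K. Zhao, X. Wang, T. Killian, W. Zhang. An RL view of OPD: Least square policy distillation for sample-efficient LLM reasoning. arXiv:2609.35505, 2026.
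- H. Liu, C.-Y. Wei, J. Zimmert. Reverse-KL policy distillation: Statistical guarantees and limits. arXiv:2610.30844, 2026.
- D. Qiao, M. Yin, M. Min, Y.-X. Wang. Sample-efficient reinforcement learning with loglog(T) switching cost. ICML, 2022.
- A. Rakhlin, K. Sridharan, A. Tewari. Online learning via sequential complexities. *JMLR*, 2015.
- S. Ross, J. A. Bagnell. Efficient reductions for imitation learning. AISTATS, 2010.
- Z. Wang, H. Hong, H. Wang. When greedy sampling explores: KL-regularized contextual bandits without eluder-dimension dependence. arXiv:2609.13564, 2026.
- Y. Yang, A. Barron. An asymptotic property of model selection criteria. *IEEE Trans. Inf. Theory*, 1998.
- T. Zhang. Information-theoretic upper and lower bounds for statistical estimation. *IEEE Trans. Inf. Theory*, 2006.
- S. Zhao et al. When do we need on-policy distillation? Distilling on offline student rollouts is often better. arXiv:2610.11291, 2026.

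## A Theoretical Analysis and Proofs

We first show that hand-back turns accuracy on covered prefixes into accuracy on whole responses. Two estimation bounds then give Theorems 1 and 3. Both lower bounds follow from one lemma about locks.

### A.1 Progress Along One Teacher Episode

Fix the fitted students $\hat\pi_1,\dots,\hat\pi_K$, however they were obtained, and draw a fresh episode from $P^*$. The ratio $\rho^k_t=\hat\pi_k[t]/\pi^*[t]$ is a martingale with mean one.

Suppose that each round $k$ comes with a stopping time $\nu_k\le T$ and an event called *good*. We require that, on this event,
$$\nu_k\ge\tau_k\wedge T\qquad\text{and}\qquad\tfrac12\le\rho^k_t\le2\ \text{ for all }t\le\nu_k.\tag{1}$$
A round is *bad* if it is not good. It is *complete* if it is good and $\tau_k=\infty$.

**Lemma A.1 (Errors cause bounded delay).** If an episode has $N$ bad rounds and $\max_t\Lambda_t\le L+1$, then at most $6N$ rounds in $\{K_0,\dots,K\}$ are incomplete.

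*Proof.* Call $j\ge1$ *stable* if, for every $k\in[j,K]$, at least half of the rounds $j,\dots,k$ are good. Stable rounds are good.

*Step 1: at most $2N$ rounds are unstable.* The first unstable round begins an interval in which more than half of the rounds are bad. Remove this interval and repeat to its right. The resulting disjoint intervals cover all unstable rounds and have total length at most $2N$. This is the usual rising-sun argument.

*Step 2: stable progress is kept.* We claim that $\tau_k>\tau_j\wedge T$ whenever $j$ is stable and $k>j$ is good.

Use induction on $k$, and let $t\le\tau_j\wedge T$. Every good $i\in[j,k-1]$ has $t\le\tau_i$. By (1), $\mu_{i+1}[t]=\hat\pi_i[t]\ge\pi^*[t]/2$. There are at least $(k-j)/2$ such indices, and each has weight $1/(k-i)\ge1/(k-j)$ in $W_k$. Hence $W_k[t]\ge\pi^*[t]/4$.

If $\tau_k=t$, then (1) gives
$$\hat\pi_k[t]\le2\pi^*[t]\le8W_k[t]\le e^\lambda W_k[t],$$
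which contradicts the definition of $\tau_k$.

*Step 3: progress spends reward.* When $\tau_j\le T$, put $a_j=\log(\hat\pi_j[\tau_j]/\pi^{\rm ref}[\tau_j])$. Also put $\tau_0=a_0=0$. Then $\mu_{j+1}[t]=e^{a_j}\pi^{\rm ref}[t]$ for $t\ge\tau_j$.

Let $k$ be stable with $\tau_k\le T$. List $0$ and the stable rounds up to $k$. By Step 2, their hand-back times are finite and increasing. For consecutive entries $j<j'$, the definition of $\tau_{j'}$ and the bound $W_{j'}\ge\mu_{j+1}/(j'-j)$ give
$$a_{j'}>a_j+\lambda-\log(j'-j)\ge a_j+\lambda-(j'-j-1).$$
Summing, and using Step 1 and $\lambda\ge1$, we obtain
$$a_k>\lambda(k-2N)-2N\ge\lambda(k-4N).$$
By (1), $a_k\le\Lambda_{\tau_k}+\log2\le L+2$. Thus $k<K_0+4N$. So at most $4N$ stable rounds in $\{K_0,\dots,K\}$ are incomplete. Adding the unstable rounds proves the lemma. ∎

**Lemma A.2 (From covered prefixes to whole episodes).** Let $R_k=\frac12\mathbb E^*(\sqrt{\rho^k_{\nu_k}}-1)^2$, $q_k=P^*(k\text{ is bad})$ and $K_1=K-K_0+1$. Then
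$$\frac1{K_1}\sum_{k=K_0}^K\mathsf H(\hat\pi_k)\le4\,\mathrm{Cov}(L)+\frac1{K_1}\sum_{k=1}^K(3R_k+12q_k).$$

*Proof.* Optional stopping gives $R_k=1-\mathbb E^*\sqrt{\rho^k_{\nu_k}}$. A complete round has $\nu_k=T$. Using $u\le2+(u-1)^2$,
$$\mathsf H(\hat\pi_k)\le R_k+\mathbb E^*\big[\sqrt{\rho^k_{\nu_k}};\,k\text{ incomplete}\big]\le3R_k+2P^*(k\text{ incomplete}).$$

The process $e^{-\Lambda_t}$ is a $P^*$-martingale. Once $\Lambda_t$ exceeds $L+1$, Markov's inequality bounds the conditional probability of $\Lambda_T\le L$ by $1/e$. Hence $P^*(\max_t\Lambda_t>L+1)\le2\,\mathrm{Cov}(L)$.

By Lemma A.1, the average probability of being incomplete is at most $2\,\mathrm{Cov}(L)+6K_1^{-1}\sum_kq_k$. Substituting gives the claim. ∎

### A.2 Least-Squares Error on Recent Batches

For $\pi\in\Pi$, define
$$\Delta_t=\log\frac{\pi(y_t|h_t)}{\pi^*(y_t|h_t)},\qquad S_t=\sum_{u\le t}\Delta_u^2,\qquad e_i(\pi)=\mathbb E^{\mu_i}\min\{1,S_T\}.$$
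Put $G_k=\sum_{i\le k}e_i(\hat\pi_k)/(k-i+1)$. The next lemma applies the exponential-moment method of Zhang (2006) to every window of batches.

**Lemma A.3.** Under Assumptions 1 and 2,
$$\sum_{k=1}^K\mathbb EG_k\le\frac{4}{\eta n}\log|\Pi|\,\log(eK).$$
For least-squares minimizers, the same holds with $K$ in place of $\log(eK)$.

*Proof.* The excess squared loss of $\pi$ over $\pi^*$ on batch $i$ is $X_i(\pi)=\sum(\Delta^2-2\Delta\xi)$, summed over the batch's tokens. Since $2\eta\sigma^2\le1/2$, integrating out the noise bounds the conditional mean of $e^{-\eta X_i}$ by $\exp(-\frac\eta2\sum\Delta^2)$.

For $s\in[0,1]$ we have $e^{-\eta s/2}\le1-\eta s/4$. Independence of the rollouts therefore gives
$$\mathbb E[e^{-\eta X_i(\pi)}\mid\text{past}]\le e^{-\eta ne_i(\pi)/4}.$$
Consequently,
$$Z_{j,k}(\pi)=\exp\sum_{i=j}^k\Big(-\eta X_i(\pi)+\frac{\eta n}4e_i(\pi)\Big)$$
has mean at most one given the history before batch $j$.

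The definition of $p_k$ gives the identity
$$\sum_\pi p_{j-1}(\pi)Z_{j,k}(\pi)=\frac{p_{j-1}(\pi^*)}{p_k(\pi^*)}\sum_\pi p_k(\pi)\exp\Big(\frac{\eta n}4\sum_{i=j}^ke_i(\pi)\Big),$$
where $p_0$ is uniform. Take logarithms and expectations, and apply Jensen's inequality on each side. This yields
$$\frac{\eta n}4\,\mathbb E\sum_{i=j}^ke_i(\hat\pi_k)\le\sum_{i=j}^kI_i,\qquad I_i=\mathbb E\log\frac{p_i(\pi^*)}{p_{i-1}(\pi^*)}.\tag{2}$$
The case $j=k$ shows that $I_i\ge0$. Telescoping gives $\sum_iI_i\le\log|\Pi|$.

The weights $1/(k-i+1)$ increase with $i$, so they are a nonnegative combination of indicators of windows $[j,k]$. Thus (2) gives
$$\mathbb EG_k\le\frac4{\eta n}\sum_{i\le k}\frac{I_i}{k-i+1}.$$
Summing over $k$ proves the first claim.

A minimizer satisfies $\sum_{i\le k}X_i(\hat\pi_k)\le0$. Hence $\frac{\eta n}4\mathbb EG_k\le\mathbb E\log\sum_\pi Z_{1,k}(\pi)\le\log|\Pi|$, which proves the second claim. ∎

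### A.3 Proof of Theorem 1

Fix the fitted students and a round $k$. Use $\Delta_t$, $S_t$ and $\rho_t$ for $\hat\pi_k$. Let $\nu$ be the first $t$ at which $t=\tau_k\wedge T$, or $\rho_t\notin[\frac12,2]$, or $S_t>1$. Call the round good if $\rho_\nu\in[\frac12,2]$ and $S_\nu\le1$. Then (1) holds.

On the event $\nu=t$, we have
$$\pi^*[t-1]\le2\hat\pi_k[t-1]\le2e^\lambda W_k[t-1].$$
Each $\mu_j$ draws its next token from a member of $\Pi\cup\{\pi^{\rm ref}\}$. Assumption 1 therefore gives $\pi^*[t]\le2e^{\lambda+2B}W_k[t]$. Also,
$$S_\nu\le\min\{S_T,1+4B^2\}\le e^{2B}\min\{1,S_T\}.$$
Changing measure on each event $\nu=t$ and summing gives
$$\mathbb E^*S_\nu\le2e^{\lambda+4B}G_k.$$

Martingale increments are orthogonal and $|\Delta_t|\le2B$, so
$$V:=\mathbb E^*(\rho_\nu-1)^2=\mathbb E^*\sum_{t\le\nu}\rho_{t-1}^2(e^{\Delta_t}-1)^2\le4e^{4B}\,\mathbb E^*S_\nu.$$
We have $R_k\le V/2$, and Markov's inequality gives $q_k\le4V+\mathbb E^*S_\nu$. Hence
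$$3R_k+12q_k\le420\,e^{\lambda+8B}G_k.$$
Lemmas A.2 and A.3 finish the proof, since $420\cdot4/\eta\le7000(1+\sigma^2)$. ∎

### A.4 Proof of Theorem 3

Keep the definitions of $\mu_k$, $W_k$, $\tau_k$ and the output rule. Draw batch $k$ from the mixture $\bar\mu_k$ that selects $\mu_j$ with probability proportional to $1/(k-j+1)$. Thus $\bar\mu_k[t]=W_k[t]/W_k[0]$, and $W_k[0]\le\log(eK)$.

For $\pi\in\Pi$, define
$$\rho_t=\frac{\pi[t]}{\pi^*[t]},\qquad g_t=1-\sum_y\sqrt{\pi(y|h_t)\pi^*(y|h_t)},\qquad U_t=\sum_{u\le t}\sqrt{\rho_{u-1}}\,g_u.$$
Let $\nu$ be the first $t$ at which $t=T$, or $\pi^*[t]>2e^\lambda W_k[t]$, or $\rho_t\notin[\frac12,2]$, or $U_t>1$. Then $U_\nu\le1+\sqrt2<3$.

The process $\sqrt{\rho_t}+U_t$ is a $P^*$-martingale. Therefore
$$R(\pi):=\mathbb E^*U_\nu=\tfrac12\mathbb E^*(\sqrt{\rho_\nu}-1)^2\le\mathbb E^*U_T=\mathsf H(\pi).$$

Full-vocabulary feedback lets the learner compute, on each rollout,
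$$F(\pi)=\sum_{t\le\nu}\frac{\pi^*[t-1]}{\bar\mu_k[t-1]}\sqrt{\rho_{t-1}}\,g_t.$$
By change of measure, $F(\pi)$ has mean $R(\pi)$. It lies in $[0,M]$ with $M=6e^\lambda\log(eK)$. Let $\hat\pi_k$ minimize its average $\hat R$ over batch $k$.

Since $e^{-u}\le1-u/2$ on $[0,1]$, each $\pi$ satisfies $\mathbb E\exp(\frac nM(R(\pi)/2-\hat R(\pi)))\le1$. Summing over $\Pi$ and applying Jensen's inequality gives
$$\mathbb ER(\hat\pi_k)\le2\,\mathbb E\min_\pi\hat R(\pi)+\frac{2M\log|\Pi|}n\le2\min_\pi\mathsf H(\pi)+\frac{2M\log|\Pi|}n.$$

Call round $k$ good if $\rho_\nu\in[\frac12,2]$ and $U_\nu\le1$ for $\pi=\hat\pi_k$. On this event, either $\nu=T$ or $\hat\pi_k[\nu]\ge\pi^*[\nu]/2>e^\lambda W_k[\nu]$. So (1) holds.

Here $R_k=R(\hat\pi_k)$, and Markov's inequality gives
$$q_k\le\frac{2R_k}{(1-2^{-1/2})^2}+R_k\le25R_k.$$
Apply Lemma A.2, noting that $K/K_1\le2$. ∎

### A.5 A Lemma About Locks

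A *lock* has independent secrets $z_1,\dots,z_D$ and divides a rollout into $D$ blocks. A rollout *enters* block $i$ if it has *passed* all earlier blocks. We require three properties.

1. Until block $i$ ends, the states depend on the secrets only through $z_{<i}$.
2. Passing block $i$ is determined by the tokens so far and $z_{\le i}$. For any fixed tokens and $z_{<i}$, it has probability at most $e^{-a}$ over $z_i$.
3. The states and scores of a rollout depend only on the secrets of the blocks it enters.

**Lemma A.4.** Suppose that each batch contains, in conditional expectation, at most $\bar n$ rollouts on the lock. After $K$ batches, a rollout of the output policy on the lock passes all blocks with probability at most
$$e^{-aD}(1+\bar nDe^a)^K.$$
This probability includes the secrets and the training randomness.

*Proof.* Let $s_k$ be the highest block entered in the first $k$ batches, with $s_0=0$. Reveal $z_{\le s_k}$ to the learner after batch $k$. By property 3, its observations involve no other secret. The event $s_k=s$ does not depend on $z_{>s}$, so the unrevealed secrets keep their prior law.

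To enter block $s_k+j$ in the next batch, a rollout must pass $j-1$ unrevealed blocks. By properties 1 and 2, this has probability at most $e^{-a(j-1)}$. A union bound gives
$$\mathbb E\big[e^{a(s_{k+1}-s_k)}\mid\text{past}\big]\le1+\sum_{j=1}^De^{aj}\,\bar ne^{-a(j-1)}=1+\bar nDe^a.$$
The output policy passes all blocks with conditional probability at most $e^{-a(D-s_K)}$. Take expectations. ∎

### A.6 Proof of Theorem 2

**Upper bounds.** The coverage term in Theorem 1 is at most $\epsilon/2$. For $K\le2K_0$ we have $\log(eK)=O(\log L)$.

For (b), take $K=K_0$ and $e^\lambda=m/(C\log L)$, with $C$ large enough.

For (a), put $x=mL/\log L$. Run $K=2K_0$ rounds, each of which pools $g$ batches from the same policy. Since $K-K_0+1\ge L/\lambda$ and $\lambda\le e^\lambda$, the second term in Theorem 1 is at most $\epsilon/2$ whenever $e^{2\lambda}\le gx/C_1$. Here $C_1$ depends only on $B$ and $\sigma$.

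If $x\ge64C_1$, take $g=1$ and $\lambda=\frac12\log(x/C_1)$. Otherwise take $\lambda=\log8$ and $g=\lceil64C_1/x\rceil$. In both cases $gK=O(1+L/\log(1+x))$.

**The hard instance.** Fix $\gamma\in(0,1/3)$ and let $L$ be large. Put
$$\kappa=\tfrac34\log\tfrac32+\tfrac14\log\tfrac12>0.13,\qquad b=\lceil40\gamma^{-2}\log(20L)\rceil,\qquad D=\Big\lfloor\frac{L-b}{(1+\gamma)\kappa b}\Big\rfloor.$$
Use binary tokens, a uniform $\pi^{\rm ref}$, and $T=Db\le8L$.

There are $J=\lfloor d/(6L)\rfloor\ge d/(12L)$ hard queries, each of probability $4\epsilon/J$. One further query carries the remaining probability, and every teacher is uniform on it. Each hard query has its own uniform secrets $z_1,\dots,z_D\in\{0,1\}^b$.

In an entered block, the teacher emits the corresponding secret bit with probability $3/4$ at each position. Elsewhere it is uniform. The *reward* of a block adds $\log\frac32$ for each agreement with the secret and $\log\frac12$ for each disagreement. The block is passed if its reward lies in $[(1-\gamma)\kappa b,(1+\gamma)\kappa b]$.

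Let $\Pi$ contain all these teachers. Then $\log|\Pi|\le JT\log2\le d$, and Assumption 1 holds with $B=\log2$. Every episode satisfies
$$\Lambda_T\le D(1+\gamma)\kappa b+b\le L,$$
so $\mathrm{Cov}(L)=0$.

**Lower bounds.** By Hoeffding's inequality, the teacher fails an entered block with probability at most
$$2\exp\big(-2\gamma^2\kappa^2b/\log^23\big)\le2e^{-\gamma^2b/40}\le\frac1{10L}.$$
Since $D\le L$, it passes all blocks with probability at least $0.9$.

For fixed tokens, the exponential of a block's reward has mean one over the secret. Markov's inequality gives property 2 with $a=(1-\gamma)\kappa b$. Properties 1 and 3 hold by construction, even with full-vocabulary feedback.

Apply Lemma A.4 to one hard query, conditioning on the secrets of the others. We may take $\bar n=4n\epsilon/J\le48Lm$. Suppose the resulting bound is at most $0.1$. Then the expected total variation error on that query is at least $0.8$, so the expected squared Hellinger error is at least $0.32$. Summing over the hard queries gives $\mathbb E\,\mathsf H\ge1.28\epsilon$. Therefore
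$$K^*\log(1+48Lm\,De^a)>aD-\log10.$$

For $L\ge L_\gamma$, the right side is at least $(1-3\gamma)L$, and $48LDe^a\le L^{C_\gamma}$. After renaming $\gamma$, this proves the lower bound in (b) for every $m>0$.

Fixing $\gamma$ gives $K^*\ge cL/\log(m+L)$. Finally, $K^*$ is nondecreasing in $L$. Applying the same bound at the constant gap $L_0$ gives $K^*\ge c/m$. ∎

### A.7 Proof of Theorem 4

Write $D_T=D_T(\Pi)$. We have $D_T\le T$ and $|\mathcal Y|\le1/p$.

**Upper bound.** We build a reference policy using the expert construction of Ben-David et al. (2009) and Rakhlin et al. (2015). Put $\delta=\sqrt{(D_T+1)/T}$, so that $\mathrm{sfat}_\delta(\Pi)\le D_T$. Cover $[0,1]$ by the intervals $[i\delta,(i+1)\delta)$.

Start with $V=\Pi$. At step $t$, process the pairs $(x_t,y)$ for $y\in\mathcal Y$ in order. For each pair, let $V_I=\{\pi\in V:\pi(y|x_t)\in I\}$, and predict an interval maximizing $\mathrm{sfat}_\delta(V_I)$. Empty sets have dimension $-1$.

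If the teacher's interval $I$ is neither the predicted one nor adjacent to it, make a *correction*: predict $I$ instead and replace $V$ by $V_I$. The two intervals are separated by at least $\delta$, so $\mathrm{sfat}_\delta(V)\ge1+\mathrm{sfat}_\delta(V_I)$. Hence there are at most $D_T$ corrections.

The left endpoints of the predicted intervals are within $2\delta$ of the teacher's probabilities. Project them in sup norm onto the distributions with entries at least $p$. This defines a policy $g$ whose probabilities are within $4\delta$ of the teacher's. It follows that
$$\mathbb E^*\frac{\pi^*[T]}{g[T]}\le\Big(1+\frac{16\delta^2}{p^2}\Big)^T\le e^{C(1+D_T)}.$$

Every list of at most $D_T$ correction positions and intervals defines a policy without reference to the teacher. There are at most $T^{CD_T}$ lists. On each episode, $g$ coincides with one of these policies.

Let $\pi^{\rm ref}$ be their uniform mixture. Its token probabilities are at least $p$, so Assumption 1 holds with $B=\log(1/p)$. Moreover $\mathbb E^*e^{\Lambda_T}\le T^{C(1+D_T)}$. Thus $\mathrm{Cov}(L)\le1/32$ for $L=C'(1+D_T)\log T$.

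Apply Theorem 1 with $e^\lambda=8\sqrt T$ and $K=K_0=O(1+D_T)$. Its second term is at most $1/8$ when $n\ge CT\log|\Pi|$.

**Lower bound.** We may assume that $K\le T$ and that $D_T$ exceeds a large constant times $\log^2(nT)$. Put $D=\lfloor D_T/2\rfloor$. Choose $\delta<1$ and a $\delta$-shattered tree of depth $D$ with $T\delta^2\ge D$. Attach a realizing policy to each leaf.

*Rounding the scores.* Round the teacher's log-probabilities to a grid of spacing $\sigma/(10nT)$ before adding noise. There are at most $nT^2$ scores, so the KL divergence between the two laws of the transcript is at most $1/200$. By Pinsker's inequality, their total variation distance is at most $1/20$.

At any state, the rounded vector takes at most $Q=(nT)^C$ values. Enlarge $C$ so that $\log_2(2DQ)\ge3\log(20T)$.

*Thinning the tree.* For any set $S$ of at least two leaves, some node has at least $|S|/(2D)$ leaves of $S$ under each child. To see this, always follow the heavier child. The lighter children along this path contain $|S|-1$ leaves in total.

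Under each child of that node, keep the leaves with the most common rounded vector at the node's state. Each of the two resulting sets has size at least $|S|/(2DQ)$. Recursing gives a $\delta$-shattered tree of depth
$$D'=\lfloor D/\log_2(2DQ)\rfloor.$$
Its leaf policies $\pi_z$, $z\in\{0,1\}^{D'}$, have rounded scores at the $i$-th node of their path that depend only on $z_{\le i}$.

*The environment.* Draw $z$ uniformly and let $\pi_z$ be the teacher. Use blocks of length $b=\lceil2\delta^{-2}\log(20T)\rceil$. Our choice of $Q$ gives $D'b\le D/\delta^2\le T$.

Throughout block $i$, show the state $x$ of the node $(x,y,s)$ reached by $z_{<i}$. The block is passed if the indicator that the frequency of $y$ exceeds $s$ equals $z_i$. After a failure, or after the last block, show the root state until the episode ends.

By Hoeffding's inequality, the teacher passes every block with probability at least $0.95$. With rounded scores, this is a lock with $a=\log2$. If $2^{-D'}(1+2nD')^K\le1/20$, Lemma A.4 shows that the output passes all blocks with probability at most $0.1$ under the true scores. Then
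$$\mathbb E\,\mathsf H\ge0.85^2/2>1/4.$$
Hence $K^*_\Pi(n)\log_2(1+2nT)>D'-5$, which proves the lower bound. ∎

### A.8 Comparison with Pointwise Optimism

The theoretical algorithm of Li et al. (2026) draws each token with probability proportional to $\sup_\pi\pi(y|h)$, where $\pi$ ranges over a least-squares confidence set. Their theorem bounds cumulative reverse KL with polynomial dependence on $B$, so it neither implies nor follows from Theorem 1. The following example shows why a different rollout rule is needed when batches are few.

**Proposition 5.** Let $b=\lceil32\log(10nT)\rceil$ and $D=\lfloor T/b\rfloor\ge2$. There is a text-generation instance with exact scores, $B=\log3$, $|\Pi|=D+1$ and $\pi^*=\pi^{\rm ref}$ with the following property. With probability at least $0.9$, pointwise optimism with batches of size $n$ has total variation error at least $0.8$ after each of its first $D-1$ batches.

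*Proof.* Use one query and binary tokens. Let $\pi^*$ emit $1$ with probability $3/4$. Divide the first $Db$ positions into blocks of length $b$. A block is passed if at least $5/8$ of its tokens are $1$.

For $j\le D$, let $\pi^{(j)}$ equal $\pi^*$, except that it emits $1$ with probability $1/4$ in block $j$ when that block is entered. Let $\Pi=\{\pi^*,\pi^{(1)},\dots,\pi^{(D)}\}$.

With exact scores, $\pi^*$ stays in the confidence set. So does every $\pi^{(j)}$ whose block has never been entered, because it agrees with $\pi^*$ on the buffer. Upon entering such a block, the optimistic policy is therefore uniform. By Hoeffding's inequality, it passes the block with probability at most $e^{-b/32}\le1/(10nT)$.

A union bound shows that, with probability at least $0.9$, each of the first $D-1$ batches enters at most one new block. On this event, the policy after each of these batches passes all blocks with probability at most $0.1$. The teacher passes them all with probability at least $0.9$. ∎

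On this instance $\mathrm{Cov}(0)=0$. Theorem 1 with $\lambda=\log8$ gives error $\epsilon$ from a single batch of $O(\log T/\epsilon)$ rollouts.
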